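# From Short-Horizon Agents to Long-Horizon No-Regret Learners: A Rollout-Hedging Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) can be post-trained to have low regret, but cost and context length confine this training to short interactions. We ask what low regret at one short horizon is worth at longer horizons. We study full-information online linear optimization in dimension $d$, with a symmetric convex reward set. We introduce **Rollout Hedging**, a polynomial-time procedure that queries an arbitrary $n$-round model as a black box, only on scenarios of length $n$. It also uses projections onto the policy space and a fixed design of $2d$ reward vectors.

Suppose that $T\ge n\ge Cd/\varepsilon^5$, that one round can cause regret at most $B$, and that the model has worst-case expected regret at most $R$ against some class of comparators. Then, with high probability, Rollout Hedging has $T$-round regret at most
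$$(1+\varepsilon)R\sqrt{T/n}+\varepsilon B\sqrt T+CBd^2/\varepsilon^6$$
against that class, without knowing the class or $R$. A variant removes the last term, in expectation, at the cost of a factor $O(\sqrt{\log T})$. The leading coefficient is optimal, a training horizon of order $d$ is necessary, and no general analogue holds under bandit feedback.

The underlying inequality assumes nothing about the model's performance. It bounds long-horizon regret by the model's average regret on an explicit distribution of short scenarios. As an application, we show that idealized regret-weighted fine-tuning of a mixture model on these short scenarios controls its average long-horizon regret.

## 1 Introduction

LLM agents are expected to interact with their environments for much longer than they can be trained. Park, Chen, Ozdaglar and Zhang (2025) proposed Iterative Regret-Minimization Fine-Tuning (Iterative RMFT), which trains a model on its own low-regret trajectories. They trained on at most 25 rounds and observed improvements on up to 100, an effect they called *horizon generalization*. For their closed-weight model, the training cost grew quadratically with the horizon. They named short horizons as a limitation and inference-time workflows as a direction for future work.

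Low regret at a short horizon does not persist by itself. Take policies and rewards in $[-1,1]$, put $c=n^{-1/2}$, and consider
$$\pi_t=(1-c)\,\mathrm{clip}\Big(c\sum_{s<t}r_s\Big)+c\,\mathrm{sign}(r_{t-1}),$$
where clip truncates to $[-1,1]$ and $r_0=0$. This is Follow-the-Regularized-Leader (FTRL) with a slight recency bias. Its $n$-round regret is at most $3\sqrt n$. On alternating rewards, however, its $T$-round regret is $\Omega(T/\sqrt n)$, whether we keep running it, restart it every $n$ rounds, or scale down its inputs. A trained model may have many such defects, and we cannot inspect it to find them. This raises the question: *can an arbitrary model with regret $R$ over $n$ rounds be turned, efficiently and as a black box, into a learner with regret $R\sqrt{T/n}$ over $T$ rounds?*

We answer yes, up to small error terms, for full-information linear problems with a symmetric convex reward set, once $n$ exceeds a multiple of $d$. Our procedure maintains a distribution over synthetic $n$-round scenarios. In each round it regresses the model's earnings in these scenarios on their endpoints, and plays the regression slope. We prove the following.

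- **Regret transfer (Theorems 1 and 2).** For large $T$, long-horizon regret against a comparator is at most about $\sqrt{T/n}$ times the model's average regret against it on the synthetic scenarios. With a logarithmic loss, a bound of this form holds for every $T\ge n$.
- **Sharpness (Proposition 3).** Neither the factor $\sqrt{T/n}$ nor the order of the threshold $n\asymp d$ can be improved. Full information cannot be dropped in general.
- **Short-horizon post-training (Theorem 4).** If the base model is a mixture that gives positive weight to low-regret policies, then exact regret-weighted self-imitation on short scenarios gives low average long-horizon regret. The number of training scenarios does not depend on $T$.

**Roadmap.** Section 2 gives the setting and Section 3 the algorithm. Section 4 states the transfer theorems and their limits, and Section 5 treats post-training. Proofs are deferred to the appendices.

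### 1.1 Related Work

**Training Models for Low Regret.** Park et al. (2024) introduced a regret loss for Transformers. Park et al. (2025) showed that linear attention, fitted to the best policy in hindsight on Gaussian rewards, implements FTRL on a Euclidean ball. Park and Ozdaglar (2026) identified no-regret stationary points on the simplex. These results concern specific architectures, with stepsizes tied to the training horizon. Mohri et al. (2026) study the relation between next-token prediction and regret. We assume nothing about the architecture or how it was trained.

**Optimal Learners and Reductions.** Srebro, Sridharan and Tewari (2011) proved that mirror descent is nearly optimal for general online linear optimization. For symmetric sets, Gatmiry, Schneider and Jegelka (2024) compute a regularizer that is optimal up to a constant, in time $\exp(O(d^2\log d))$. These methods require knowledge of the comparator class. The doubling trick and the methods of Luo and Schapire (2014) start from learners for all horizons. The reductions of Cutkosky and Orabona (2018) change a learner's domain or adaptivity. To our knowledge, no earlier efficient reduction obtains the rate $R\sqrt{T/n}$ from a black-box learner for a single horizon. Our threshold $n\asymp d$ parallels the theorem of Tomczak-Jaegermann (1979) that $d$ vectors suffice to estimate a 2-summing norm in rank $d$.

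**Techniques.** Prediction by conditional expectations and random playouts goes back to Cover (1966) and Rakhlin, Shamir and Sridharan (2012). Hedging by regression comes from finance (Föllmer and Sondermann, 1986). Our Gaussian update is a Kalman step, as in stochastic localization (Eldan, 2013), and our scenarios use Skorokhod's embedding. We also use a determinant potential, as in online row sampling (Cohen, Musco and Pachocki, 2016), and feasibility steps in the spirit of Garber and Kretzu (2022). What is new is their use to replicate the earnings of a history-dependent black box on a longer time scale.

## 2 Preliminaries

### 2.1 Decision-Making Environment

The policy space $\Pi\subset\mathbb R^d$ is compact and convex. The reward set $\mathcal R\subset\mathbb R^d$ is compact, convex and symmetric about $0$, with nonempty interior. In round $t$, the learner chooses $\pi_t\in\Pi$, observes $r_t\in\mathcal R$, and earns $\langle\pi_t,r_t\rangle$. Rewards may be chosen adaptively. The experts problem is included after centering its rewards. Let
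$$B=\max_{\pi,\pi'\in\Pi,\ x\in\mathcal R}\langle\pi-\pi',x\rangle>0 .$$
Translating $\Pi$ does not change regret, so we assume $0\in\Pi$. Then $|\langle\pi,x\rangle|\le B$.

An *$n$-round model* $\mathscr A$ is any measurable, possibly randomized learner for $n$ rounds. It may use the whole dialogue so far, including its own outputs and rationales. We may reset it and run it on any *scenario* $\sigma\in\mathcal R^n$.

A *design* is a list $b_1,\dots,b_{2d}\in\mathcal R$ such that $\sum_jb_jb_j^\top$ is invertible and
$$x^\top\Big(\sum_jb_jb_j^\top\Big)^{-1}x\le1\qquad\text{for all }x\in\mathcal R .$$
Designs always exist (Appendix C). After padding with zeros, the standard basis is a design for the $\ell_1$ and $\ell_2$ balls, and truncated Hadamard vectors give one for the cube.

We take a design as input and choose coordinates in which $\sum_jb_jb_j^\top=I$. Write $|\cdot|$ for the Euclidean norm. Every $w$ equals $\sum_j\langle w,b_j\rangle b_j$, so
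$$\{x:|x|\le(2d)^{-1/2}\}\subseteq\mathcal R\subseteq\{x:|x|\le1\}.\tag{1}$$
We assume access to Euclidean projection onto $\Pi$ in these coordinates. Running time counts model runs, projections, real arithmetic operations, and Gaussian or Bernoulli draws. The letter $C$ denotes universal constants.

### 2.2 Performance Metric: Regret

For a comparator $u\in\Pi$, the model's regret on a fixed scenario is
$$\mathrm{Regret}_{\mathscr A}(u;\sigma)=\mathbb E\sum_{t=1}^n\langle u-\pi_{\mathscr A,t},\sigma_t\rangle ,$$
where the expectation is over the model's randomness. The model has *worst-case regret $R$ against* $U\subseteq\Pi$ if this is at most $R$ for all $u\in U$ and all $\sigma$. For our long-horizon learner, we write $\mathrm{Regret}_T(u)=\sum_{t=1}^T\langle u-\pi_t,r_t\rangle$.

## 3 Meta Algorithm: Rollout Hedging

The model's expected earnings are linear in the distribution of the scenario, however irregular the model is. If this distribution changes linearly with the next real reward, then so do the expected earnings, and a single policy replicates the change. We arrange this up to a third-order error, while the mean endpoint of the scenarios tracks a scaled sum of the rewards.

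**Parameters.** Given $\varepsilon\in(0,1]$, put $\theta=\varepsilon/C_0$ for a sufficiently large universal constant $C_0\ge100$. Assume $T\ge n\ge3d/\theta^5$, and set
$$m=\Big\lceil\frac d{\theta^3}\Big\rceil,\quad k=\frac{(1-4\theta)n}{m},\quad \delta^2=\frac{(1-8\theta)mk}{L(T+1)},\quad J=2dT^4,\quad\eta=\frac BT .$$
Here $L=1$ for the *deterministic update* and $L=24\log T$ for the *randomized update*. Note that $k\ge\theta^{-2}$ and $T\ge4m$.

**State.** The state is a matrix $X$ with columns $x_1,\dots,x_m\in\mathcal R$, together with a Gaussian law $\mathcal N(\mu,\Gamma)$ on $\mathbb R^m$. Initially $\mu=0$ and $\Gamma=kI$, and the first $4d$ columns are two copies of the design. The remaining columns are *inactive* and equal to zero. Write
$$S=X\Gamma X^\top,\qquad M=S-kI .$$
Thus $M=kI$ initially.

**Rollouts.** A state generates a rollout as follows.

1. Draw $g\sim\mathcal N(\mu,\Gamma)$.
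2. For each $j$, take a symmetric random walk from $0$ with steps $\pm|g_j|/\lceil|g_j|\rceil$. Stop it on reaching $\pm g_j$, and condition it to stop at $g_j$. The walks are independent given $g$. The steps of walk $j$, multiplied by $x_j$, form *block $j$*.
3. Concatenate the blocks and keep the first $n$ rewards, padding with zeros if necessary. This is the scenario $\sigma$. Let $\hat g_j$ be the sum of the retained steps of walk $j$, so that $\sum_t\sigma_t=X\hat g$.
4. Run $\mathscr A$ on $\sigma$, and let $W$ be its total earnings.

Define the *payoff* and the *hedge* by
$$F=W+B\|g-\hat g\|_1,\qquad y=S^{-1}\,\mathrm{Cov}(Xg,F).$$
The second term of $F$ accounts for the rewards that did not fit into the scenario.

**Subroutine** $\mathrm{Feed}(a,x)$, for $0<a\le\delta$ and $x\in\mathcal R$.

1. Let $q\ge0$ be the least integer with $x^\top(M+qk\,xx^\top)^{-1}x\le\theta/k$.
2. Compute $v=a\,\Gamma X^\top S^{-1}x$ and replace $\Gamma$ by $\Gamma-Lvv^\top$.
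   - In the deterministic update, replace $\mu$ by $\mu+v$.
   - In the randomized update, replace $\mu$ by $\mu+\sqrt L\,\zeta v$. Here $\zeta$ is a fresh variable with density $1+\mathrm{clip}(\zeta/\sqrt L)$ relative to $\mathcal N(0,1)$.
3. Activate the next $q$ inactive columns by setting them equal to $x$.

> **Algorithm 1 (Rollout Hedging).** For $t=1,\dots,T$:
>
> 1. Use fresh rollouts to compute an estimate $\hat y$ of $y$ to accuracy $\eta$. Let $\pi$ be the projection of $\hat y$ onto $\Pi$.
> 2. If $|\pi-\hat y|>2\eta$, make the *virtual step* $\mathrm{Feed}\big(\frac{\delta}{\sqrt J},\frac{\pi-\hat y}{\sqrt{2d}\,|\pi-\hat y|}\big)$ and return to line 1.
> 3. Play $\pi_t=\pi$, observe $r_t$, and call $\mathrm{Feed}(\delta,r_t)$.
>
> After $J$ virtual steps in total, freeze the state and play $0$ in all remaining rounds. At the end, output the law $\mathcal D$ of $\sigma$ under the final state.

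## 4 Horizon Generalization with Rollout Hedging

### 4.1 From Short-Horizon Regret to Long-Horizon Regret

**Theorem 1.** *In the setting of Section 2, let $\varepsilon\in(0,1]$, $\gamma\in(0,1)$ and $T\ge n\ge Cd/\varepsilon^5$. Rollout Hedging with the deterministic update runs in time $\mathrm{poly}(T/\gamma)$. For every $n$-round model $\mathscr A$ and every adaptive adversary, with probability at least $1-\gamma$, simultaneously for all $u\in\Pi$,*
$$\mathrm{Regret}_T(u)\le\lambda\,\mathbb E_{\sigma\sim\mathcal D}\,\mathrm{Regret}_{\mathscr A}(u;\sigma)+\varepsilon B\sqrt T+\frac{CBd^2}{\varepsilon^6},\tag{2}$$
*where $\lambda=1/\delta\le(1+\varepsilon)\sqrt{T/n}$.*

The theorem has three consequences.

**The model's constant is preserved.** Suppose that $\mathscr A$ has worst-case regret $R$ against all of $\Pi$. Then $B\le3R/\sqrt n$ (Appendix B). Hence, once also $T\ge Cd^4/\varepsilon^{14}$,
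$$\max_{u\in\Pi}\mathrm{Regret}_T(u)\le(1+5\varepsilon)R\sqrt{T/n}.$$

**The comparator class may be unknown.** Let $\Pi=[-1,1]^d$ and let $\mathcal R$ be the $\ell_1$ ball, which models prediction on $d$ contexts. Suppose that the model has worst-case regret $\sqrt{2n\log N}$ against $N\ge2$ hypotheses known only to it. For large $T$, Rollout Hedging has regret $(1+O(\varepsilon))\sqrt{2T\log N}$ against the same hypotheses. By Proposition 3(ii), a learner with no access to the model or the hypotheses cannot guarantee less than $\sqrt{dT}/2$.

**Long failures yield short counterexamples.** Suppose that the long-horizon regret against $u$ exceeds the right side of (2) with the expectation replaced by $R$. Outside the event of probability $\gamma$, the model's mean regret against $u$ on $\mathcal D$ then exceeds $R$. Since $\mathcal D$ can be sampled efficiently, it supplies short training scenarios that expose the failure.

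The last term of (2) matters at intermediate horizons. The randomized update removes it.

**Theorem 2.** *In the setting of Section 2, let $T\ge n\ge Cd$. Rollout Hedging with $\varepsilon=1$ and the randomized update runs in time $\mathrm{poly}(T)$. For every $n$-round model, every adaptive adversary, and every fixed $u\in\Pi$,*
$$\mathbb E\,\mathrm{Regret}_T(u)\le\lambda\Big(\mathbb E\,\mathbb E_{\sigma\sim\mathcal D}\,\mathrm{Regret}_{\mathscr A}(u;\sigma)+CB\sqrt n\Big),\qquad\lambda=\frac1\delta\le C\sqrt{\frac{T\log T}{n}} .$$

Use Theorem 2 for $T\le d^4$ and Theorem 1 otherwise. A model with worst-case regret $R$ against $u$ then yields expected regret $O\big((R/\sqrt n+B)\sqrt{T\log(2d)}\big)$ against $u$, for every $T\ge n\ge Cd$.

### 4.2 Limits of Horizon Generalization

**Proposition 3.** *In each item, $R$ is a worst-case regret against all of $\Pi$, and the lower bound holds in expectation on some reward sequence.*

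*(i) For $d\ge3$, there is a problem with a model having $R=\sqrt n$, on which every learner has regret at least $R\sqrt{T/n}$.*

*(ii) For $n\le d\le T$, there is a problem with $B=2$ and a model having $R=n$, on which every learner has regret at least $\frac12\sqrt{dT}=\frac12R\sqrt{T/n}\sqrt{d/n}$.*

*(iii) For each $\rho\in(0,1]$, there is a two-action problem with $B=2\rho$, so that every model has $R\le2\rho n$. If only the sampled action's reward is observed, every learner has regret at least $\sqrt T/(4\pi)$ for $T\ge\rho^{-2}$.*

By (ii), a general guarantee with leading term $O((R/\sqrt n+B)\sqrt T)$ requires $n=\Omega(d)$. Conversely, a model with $n<Cd$ can be restarted $\lceil Cd/n\rceil$ times before Theorem 1 is applied. For large $T$, the best general coefficient of $R$ is therefore
$$\Theta\Big(\sqrt{T/n}\cdot\max\{1,\sqrt{d/n}\}\Big).$$
Letting $\rho\to0$ in (iii) shows that, under bandit feedback, no training horizon depending only on $d$ suffices for all reward sets.

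## 5 Post-Training on Short Scenarios

Theorem 1 suggests drawing fine-tuning scenarios from $\mathcal D$. We analyze an idealized version of this loop.

Let $(\mathscr A_\omega)$ be a countable family of deterministic $n$-round models. Write $\ell_\omega(\sigma)=\max_u\mathrm{Regret}_{\mathscr A_\omega}(u;\sigma)$. The base model draws $\omega\sim w_1$ and follows $\mathscr A_\omega$. One may think of $\omega$ as a strategy announced in an initial rationale. In iteration $i=1,\dots,I$:

1. Run Rollout Hedging with the mixture $w_i$, the deterministic update and $\gamma=1/T$ on an arbitrary $T$-round task.
2. Draw one $n$-round scenario $\sigma^i$ from the output distribution.
3. Set $w_{i+1}(\omega)\propto w_i(\omega)\exp(-\alpha\,\ell_\omega(\sigma^i))$, where $\alpha=\varepsilon/(Bn^{3/2})$.

The last step is self-imitation with soft selection. It is the exact fit to the model's own rollouts, labeled by $\omega$, when each is kept with probability $\exp(-\alpha(\ell_\omega(\sigma^i)+Bn))$. It differs from Iterative RMFT, which keeps a fixed number of lowest-regret rollouts.

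**Theorem 4.** *Under the conditions of Theorem 1, suppose that $w_1$ gives mass $w^\star>0$ to models with worst-case regret $R$ against $\Pi$. If $I\ge2n\varepsilon^{-2}\log(1/w^\star)$, then for every adaptively chosen sequence of tasks,*
$$\frac1I\sum_{i=1}^I\mathbb E\max_{u\in\Pi}\mathrm{Regret}^{(i)}_T(u)\le(1+\varepsilon)R\sqrt{T/n}+3\varepsilon B\sqrt T+\frac{CBd^2}{\varepsilon^6}.$$

The model never sees a history longer than $n$, either in training or at inference time.

## 6 Conclusion, Limitations, and Future Directions

For full-information linear problems with symmetric convex reward sets, a model's regret guarantee at a horizon of order $d$ can be carried to longer horizons by black-box computation in polynomial time. The asymptotic loss can be made arbitrarily small by increasing the ratio $n/d$.

The polynomial running time has high degree, and the constants are large. The results therefore do not explain the horizon generalization that Park et al. (2025) observed without any wrapper. The procedure needs a design and must be able to present synthetic rewards to the model. Theorem 4 assumes exact fitting of a mixture and bounds an average over iterations.

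Three questions remain open: whether a few rollouts per round suffice, whether the logarithm in Theorem 2 can be removed, and which bandit problems admit a similar transfer.

## A Omitted Proofs of Theorems 1 and 2

For a state and a comparator $u\in\Pi$, define
$$H_u(g)=\mathbb E[F\mid g]-\langle u,Xg\rangle,\qquad\Psi_u=\mathbb E_{g\sim\mathcal N(\mu,\Gamma)}H_u(g).$$
Since $\langle u,X(g-\hat g)\rangle\le B\|g-\hat g\|_1$, every state satisfies
$$\Psi_u\ge\mathbb E\big[W-\langle u,X\hat g\rangle\big]=-\mathbb E_\sigma\,\mathrm{Regret}_{\mathscr A}(u;\sigma).\tag{3}$$
We show that $\Psi_u$ starts small and that $\mathrm{Feed}(a,x)$ changes it by approximately $a\langle x,y-u\rangle$.

There are at most $T$ real and $J$ virtual calls to Feed. Their sizes satisfy
$$L\sum a^2\le L(T+1)\delta^2=(1-8\theta)mk,\qquad \frac{La^2}{k}\le\frac mT\le\frac14.\tag{4}$$

### Step 1. The algorithm is well defined

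**Lemma 5.** *Between calls to Feed, $M\succ0$ and $0\prec\Gamma\preceq kI$. The inactive columns are never exhausted. The inactive coordinates of $g$ are independent $\mathcal N(0,k)$ variables, independent of the active ones.*

*Proof.* We have $Xv=ax$. If $M\succ0$ before a call, then $S\succeq kI$, and (1) gives
$$s^2:=v^\top\Gamma^{-1}v=a^2x^\top S^{-1}x\le a^2/k.\tag{5}$$
So $Ls^2\le1/4$, and $\Gamma$ remains positive definite. By induction, $v$ vanishes on the inactive coordinates, so they keep their initial independent law. Each activation therefore adds $kxx^\top$ to $S$. The net effect of a call is
$$M\leftarrow M+qk\,xx^\top-La^2xx^\top .$$

View this recursion as $q$ additions followed by one subtraction. By the minimality of $q$, each addition multiplies $\det M$ by more than $1+\theta$. By the definition of $q$, the subtraction multiplies it by at least $1-\theta La^2/k\ge1-\theta/4$ and preserves positive definiteness. By (4), all subtractions together decrease $\log\det M$ by at most $(1+\theta)\theta(1-8\theta)m$.

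Consider any moment at which the total number of additions is $A\le m-4d$. Then $\mathrm{tr}\,M\le km$. The arithmetic–geometric mean inequality gives
$$\log\det(M/k)\le d\log(m/d)\le3m(d/m)^{2/3}\le3\theta^2m .$$
Consequently,
$$A\log(1+\theta)\le3\theta^2m+(1+\theta)\theta(1-8\theta)m\le\theta(1-4\theta)m .$$
Since $\log(1+\theta)\ge\theta(1-\theta)$, we get $A\le(1-3\theta)m<m-4d$. As $A$ grows by one at a time, it never reaches $m-4d$. ∎

### Step 2. Activations are free, and the initial potential is small

**Lemma 6.** *An activation does not change $\Psi_u$. Initially, $\Psi_u\le C\theta B\sqrt n$, where $C$ does not depend on $C_0$.*

*Proof.* Suppose that column $j$ is activated. The term $\|g-\hat g\|_1$ does not depend on $X$, and $X\mu$ is unchanged because $\mu_j=0$. The model's earnings in earlier blocks are unchanged, and later blocks consist of zeros.

By Lemma 5, the sign of $g_j$ is uniform and independent of $|g_j|$ and of the earlier blocks. Averaging over this sign removes the conditioning on the endpoint of walk $j$. Given $|g_j|$, the earlier blocks and the model's random seed, the earnings in block $j$ are thus a sum of at most $n$ bounded martingale differences. They have mean zero, which proves the first claim.

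The initial state is obtained from $X=0$ by activations, so initially $\Psi_u=B\,\mathbb E\|g-\hat g\|_1$. Let $\tau_j$ be the full length of walk $j$, and let $N=\sum_j\tau_j$. The $\tau_j$ are i.i.d. under the initial law.

Simple random walk started at $0$ leaves $(-\ell,\ell)$ in expected time $\ell^2$. From any starting point, it leaves within $2\ell^2$ steps with probability at least $1/2$. Hence $\mathbb E\tau_j\le(\sqrt k+1)^2$ and $\mathbb E\tau_j^{12}\le Ck^{12}$. In particular,
$$\mathbb EN\le(1+\theta)^2mk\le(1-\theta)n .$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E|N-\mathbb EN|^{12}\le Cm^6k^{12}$. Since $\theta^2m\ge m^{1/3}$,
$$\Pr(N>n)\le C(\theta^2m)^{-6}\le Cm^{-2}.$$
Finally, $\|g-\hat g\|_1\le2\|g\|_1\mathbf 1\{N>n\}$ and $\mathbb E\|g\|_1^2\le m^2k$. By Cauchy–Schwarz, $\Psi_u\le CB\sqrt k\le C\theta B\sqrt n$. ∎

### Step 3. The payoff has bounded fluctuations

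The adversary can make $\mu$ very large, so we need a bound that is uniform in $\mu$.

**Lemma 7.** *In every state, the standard deviation of $H_u(g)$ is at most $5B\sqrt{mn}$.*

*Proof.* Fix $g$. Let $\nu_j$ be the number of retained steps of block $j$, and let $W_j$ be the earnings in that block. Condition on the earlier blocks and the model's seed.

If walk $j$ were not conditioned on its endpoint, then $W_j$ and $\hat g_j$ would be stopped martingales with increments bounded by $B$ and $1$. Their second moments would be at most $B^2\mathbb E\nu_j$ and $\mathbb E\nu_j$. The endpoint event has probability $1/2$ and, by reflection, is independent of the length of the walk. Therefore
$$\mathbb E[W_j^2\mid g]\le2B^2\,\mathbb E[\nu_j\mid g],\qquad\mathbb E[\hat g_j^2\mid g]\le2\,\mathbb E[\nu_j\mid g].$$
Since $\sum_j\nu_j\le n$, Cauchy–Schwarz gives
$$\big|\mathbb E[F\mid g]-B\|g\|_1\big|\le\mathbb E\big[|W|+B\|\hat g\|_1\,\big|\,g\big]\le2B\sqrt{2mn}.$$
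The remaining part of $H_u$ is $\sum_j\big(B|g_j|-\langle u,x_j\rangle g_j\big)$. Each summand is a $2B$-Lipschitz function of a variable with variance at most $k$. The sum thus has standard deviation at most $2Bm\sqrt k\le2B\sqrt{mn}$. The claim follows from $2\sqrt2+2<5$. ∎

### Step 4. The hedge replicates the potential

**Lemma 8.** *Let $\Psi_u$ and $\Psi_u'$ be the potentials before and after $\mathrm{Feed}(a,x)$. Let $y$ be the hedge before the call, and let $s$ be as in (5). With the deterministic update,*
$$\Psi_u'-\Psi_u\le a\langle x,y-u\rangle+5B\sqrt{mn}\,s^3 .$$
*With the randomized update,*
$$\mathbb E_\zeta\Psi_u'-\Psi_u\le a\langle x,y-u\rangle+5B\sqrt{mn}\,e^{-L/4}.$$

*Proof.* By Lemma 6, only the change of $(\mu,\Gamma)$ matters. The case $s=0$ is trivial. Otherwise put
$$z=v^\top\Gamma^{-1}(g-\mu)/s=a\,x^\top S^{-1}X(g-\mu)/s .$$
Under the old law, $z\sim\mathcal N(0,1)$ and $g=\mu+zv/s+g_\perp$, with $g_\perp$ independent of $z$. The definitions of $y$ and $S$ give
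$$s\,\mathbb E[zH_u(g)]=a\langle x,y-u\rangle.\tag{6}$$

*Deterministic update.* The new law replaces $z\sim\mathcal N(0,1)$ by $z\sim\mathcal N(s,1-s^2)$ and leaves $g_\perp$ unchanged. Let $\Lambda(z)$ be the likelihood ratio, and put $w=s^2\le1/4$. We have $\mathbb E\Lambda=1$ and $\mathbb E[z\Lambda]=s$. A Gaussian integral gives
$$\mathbb E(\Lambda-1-sz)^2=\mathbb E\Lambda^2-(1+w)=\frac{e^{w/(1+w)}}{\sqrt{1-w^2}}-(1+w)=(1+w)\big(e^{\varphi(w)}-1\big),$$
where $\varphi(w)=\frac w{1+w}-\frac12\log(1-w^2)-\log(1+w)$. Now $\varphi(0)=0$, and on $[0,1/4]$,
$$0\le\varphi'(w)=\frac{2w^2}{(1+w)^2(1-w)}\le2w^2 .$$
So $\varphi(w)\le2w^3/3$, and $\mathbb E(\Lambda-1-sz)^2\le w^3=s^6$. Write
$$\Psi'_u-\Psi_u=s\,\mathbb E[zH_u]+\mathbb E[(\Lambda-1-sz)H_u].$$
The function $\Lambda-1-sz$ has mean zero. The claim follows from (6), Cauchy–Schwarz and Lemma 7.

*Randomized update.* Under the old law, write $z=\sqrt L\,s\,\zeta_0+\sqrt{1-Ls^2}\,z'$, where $\zeta_0$ and $z'$ are independent standard normals, independent of $g_\perp$. The new Gaussian law is the conditional law of $g$ given $\zeta_0=\zeta$. Thus
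$$\mathbb E_\zeta\Psi_u'-\Psi_u=\mathbb E\big[\mathrm{clip}(\zeta_0/\sqrt L)\,H_u(g)\big].$$
Since $\mathbb E[\zeta_0\mid g]=\sqrt L\,sz$, the right side without clipping equals (6). The clipping error has mean zero and second moment
$$L^{-1}\,\mathbb E\big(|\zeta_0|-\sqrt L\big)_+^2\le e^{-L/2}.$$
Cauchy–Schwarz and Lemma 7 again finish the proof. ∎

### Step 5. Estimation and feasibility

A rollout requires simulating at most $n$ steps of the conditioned walks. These steps are explicit. Measure position in units of the step size, oriented so that the target is $\ell=\lceil|g_j|\rceil$. From position $i$, the walk moves up with probability $(\ell+i+1)/(2(\ell+i))$.

The vector $S^{-1}X(g-\mu)\,(F-B\|\mu\|_1)$ is an unbiased estimate of $y$. Its first factor is a centered Gaussian with covariance $S^{-1}\preceq I$. Its second factor is at most $2Bn+B\|g-\mu\|_1$ in absolute value. Its second moment is therefore at most $CdB^2n^2$.

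The algorithm makes at most $T+J$ estimates. Let each be an average of $Cdn^2T^2(T+J)/\gamma$ fresh samples. By Chebyshev's inequality and a union bound, the event $\mathcal E$ that all estimates have error at most $\eta$ has probability at least $1-\gamma$. Since $d,m,n\le T$, the running time is $\mathrm{poly}(T/\gamma)$.

Define $\Delta(u)=\sum a\langle x,u-y\rangle$, summed over all real and virtual calls to Feed.

**Lemma 9.** *On $\mathcal E$, we have $\mathrm{Regret}_T(u)\le\Delta(u)/\delta+3B$ for every $u\in\Pi$.*

*Proof.* In a real round played before freezing, $|\pi_t-y|\le3\eta$. By (1),
$$\langle r_t,u-\pi_t\rangle\le\langle r_t,u-y\rangle+3B/T .$$
In a virtual step, let $e=(\pi-\hat y)/|\pi-\hat y|$. The vector $e/\sqrt{2d}$ lies in $\mathcal R$ by (1). Since $\pi$ is the projection of $\hat y$, we have $\langle e,u-\hat y\rangle\ge|\pi-\hat y|>2\eta$, and so $\langle e,u-y\rangle\ge\eta$.

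Each virtual step thus contributes at least $\eta/\sqrt{2dJ}>0$ to $\Delta(u)/\delta$. If the algorithm freezes, these contributions total at least $\eta\sqrt{J/(2d)}=BT$. This covers the regret of all remaining rounds. ∎

### Step 6. Completing the proofs

*Proof of Theorem 1.* By (4) and (5), $\sum s^3\le k^{-3/2}\delta\sum a^2\le\delta m/\sqrt k$. Sum Lemma 8 over all calls, and apply Lemma 6 to the initial state and (3) to the final state. For all $u\in\Pi$,
$$\Delta(u)\le\mathbb E_{\sigma\sim\mathcal D}\,\mathrm{Regret}_{\mathscr A}(u;\sigma)+C\theta B\sqrt n+6\delta Bm^2 .$$
Moreover,
$$\lambda^2=\frac{T+1}{(1-8\theta)(1-4\theta)n}\le(1+8\theta)^2\,\frac Tn .$$
For $C_0$ large enough, $\lambda\le(1+\varepsilon)\sqrt{T/n}$ and $\lambda C\theta B\sqrt n\le\varepsilon B\sqrt T$. Since $m\le Cd/\varepsilon^3$, Lemma 9 gives (2) on $\mathcal E$. ∎

*Proof of Theorem 2.* There are at most $T+J\le T^5$ calls, and $e^{-L/4}=T^{-6}$. In each call, $\zeta$ is drawn after $(a,x)$ is determined. Summing the conditional inequalities of Lemma 8, and using Lemma 6 and (3) as before, gives
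$$\mathbb E\,\Delta(u)\le\mathbb E\,\mathbb E_{\sigma\sim\mathcal D}\,\mathrm{Regret}_{\mathscr A}(u;\sigma)+CB\sqrt n .$$

It remains to handle the complement of $\mathcal E$. Lemma 7 with $u=0$ and the bound $S\succeq kI$ give $|y|\le5B\sqrt{mn/k}\le6Bm$. Hence, on every outcome,
$$\mathrm{Regret}_T(u)-\Delta(u)/\delta\le BT+7Bm(T+\sqrt J)\le5BT^4 .$$
Take $\gamma=T^{-4}$. Lemma 9 then gives $\mathbb E\,\mathrm{Regret}_T(u)\le\lambda\,\mathbb E\Delta(u)+8B$. Since $1\le\lambda\le2\sqrt{LT/n}$, the theorem follows. ∎

## B Omitted Proofs for Sections 4 and 5

**The bound $B\le3R/\sqrt n$.** Choose $x\in\mathcal R$ attaining $B$, and let $\sigma_t=\xi_tx$ with independent uniform signs $\xi_t$. The model earns zero in expectation. The best comparator earns $\frac B2\mathbb E|\sum_t\xi_t|$. By Khintchine's inequality, $\mathbb E|\sum_{t\le n}\xi_t|\ge\sqrt{n/2}$. Thus $R\ge B\sqrt n/(2\sqrt2)$. ∎

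**Proof of Proposition 3.** (i) This is the classical example of Abernethy et al. (2008). Let $\Pi$ and $\mathcal R$ be the Euclidean unit ball. Projected gradient ascent with stepsize $n^{-1/2}$ has regret at most $\sqrt n$. Against any learner, choose each $r_t$ to be a unit vector orthogonal to both $\sum_{s<t}r_s$ and $\mathbb E\pi_t$. The learner earns zero in expectation, while $|\sum_tr_t|=\sqrt T$.

(ii) Let $\Pi=[-1,1]^d$ and let $\mathcal R$ be the $\ell_1$ ball. Always playing $0$ has regret at most $n$. Present each basis vector $\lfloor T/d\rfloor$ times with independent uniform signs, and then present zeros. Every learner earns zero in expectation. The best comparator earns at least $d\sqrt{\lfloor T/d\rfloor/2}\ge\sqrt{dT}/2$ in expectation.

(iii) Let $\Pi$ be the simplex on two actions, and let
$$\mathcal R=\{(c+b,\,c-b):|c|\le1,\ |b|\le\rho\}.$$
Draw the $c_t$ independently with density $\cos^2(\pi c/2)$ on $[-1,1]$. Fix $b=\pm b_0$ with a uniform sign, where $b_0=1/(2\pi\sqrt T)\le\rho$.

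For either action, the two possible observation laws differ by a shift of $2b_0$. The derivative of the square root of the density has $L^2$ norm $\pi/2$. The Hellinger affinity of one observation is therefore at least $1-\pi^2b_0^2/2$, and that of the entire history is at least $1-T\pi^2b_0^2/2$. The total variation distance between the histories is at most $\pi b_0\sqrt T=1/2$.

In each round, the learner thus picks the worse action with probability at least $1/4$, at cost $2b_0$. Its expected regret is at least $b_0T/2=\sqrt T/(4\pi)$. ∎

**Proof of Theorem 4.** Write $\bar\ell_i=\sum_\omega w_i(\omega)\ell_\omega(\sigma^i)$. All losses lie in $[-Bn,Bn]$. Applying Hoeffding's lemma to each normalizing constant gives
$$\log w^\star-\alpha IR\le\log\sum_\omega w_1(\omega)e^{-\alpha\sum_i\ell_\omega(\sigma^i)}\le-\alpha\sum_i\bar\ell_i+\frac{\alpha^2IB^2n^2}{2}.$$
By the choice of $\alpha$ and the lower bound on $I$, it follows that $\frac1I\sum_i\bar\ell_i\le R+\varepsilon B\sqrt n$.

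Given the run in iteration $i$, the expectation in (2) is at most the conditional expectation of $\bar\ell_i$, for every $u$. The event on which (2) fails has probability at most $1/T$. On that event, the left side exceeds the right side by at most $BT+\lambda Bn\le3BT$. Hence
$$\mathbb E\max_u\mathrm{Regret}_T^{(i)}(u)\le\lambda\,\mathbb E\bar\ell_i+\varepsilon B\sqrt T+CBd^2/\varepsilon^6+3B .$$
Averaging over $i$ and using $\lambda\le(1+\varepsilon)\sqrt{T/n}$ proves the theorem. ∎

## C Existence of Designs

We include a standard exchange argument; see Bhaskara, Mahabadi and Vakilian (2023). Choose $b_1,\dots,b_{2d}\in\mathcal R$ to maximize $\det P$, where $P=\sum_jb_jb_j^\top$. The maximum is positive because $\mathcal R$ has nonempty interior.

Fix $x\in\mathcal R$ and put $P'=P+xx^\top$. Deleting one vector $b$ from the list $b_1,\dots,b_{2d},x$ multiplies $\det P'$ by $1-b^\top P'^{-1}b$. By maximality, $x$ has the smallest value of $b^\top P'^{-1}b$ in this list. These $2d+1$ values sum to $d$, so
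$$\frac{x^\top P^{-1}x}{1+x^\top P^{-1}x}=x^\top P'^{-1}x\le\frac12 .$$
Thus $x^\top P^{-1}x\le1$. ∎
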